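# SHARP ℓ_q ORACLE INEQUALITIES FOR A CONSTRAINED WEIGHTED LASSO IN THE HIGH-DIMENSIONAL ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The additive hazards model relates censored outcomes to a large number of possibly time-dependent covariates. With $d_0$ nonzero coefficients among $p$ and a well-conditioned population Hessian, the weighted Lasso is known to have $\ell_q$ error $O(d_0^{1/q}\sqrt{\log p/n})$ for $1\le q\le2$, provided that $n\gtrsim d_0^2\log p$. We show that its error need not improve for $q>2$, and that adding linear constraints to the optimization problem removes this defect. For bounded hazards and bounded sub-Gaussian covariates, the constrained estimator has error
$$O\big(d_0^{1/q}\sqrt{\log p/n}+d_0\log p/n\big)$$
simultaneously for all $1\le q\le\infty$, as soon as $n\gtrsim d_0\log p$. A matching minimax lower bound holds for $p\ge d_0^{2+\kappa}$, $\kappa>0$. For $q\ge2$, the usual oracle rate is therefore attainable exactly when $n\gtrsim d_0^{2-2/q}\log p$. Without sub-Gaussianity, the second term and the sample size increase by the factors $\log(2d_0)$ and $\log^2(2d_0)$, respectively. No cone invertibility condition, irrepresentable condition or sparsity of the inverse Hessian is required.

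**Key words and phrases:** High-dimensional covariates; minimax rate; oracle inequalities; survival analysis; variable selection.

## 1. Introduction

The additive hazards (AH) model describes the effect of a risk factor by a difference of hazard rates. Lin and Ying (1994) found an estimating equation for it that is linear in the regression coefficient. This leads to a quadratic loss, which can be combined with the Lasso penalty (Tibshirani, 1996) when the number of covariates $p$ exceeds the sample size $n$.

Several error bounds are available in this setting. Gaïffas and Guilloux (2012) treated prediction with time-independent covariates. Lin and Lv (2013) obtained $\ell_\infty$ bounds under an irrepresentable-type condition. Building on Huang et al. (2013), Zhang et al. (2017) proved that the weighted Lasso satisfies
$$|\hat\beta-\beta_0|_q\lesssim F_q^{-1}d_0^{1/q}\sqrt{\log p/n},\qquad q\ge1,\tag{1.1}$$
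where $d_0$ is the sparsity and $F_q$ is the cone invertibility factor (Ye and Zhang, 2010) of the random Hessian. Under an eigenvalue condition they bounded $F_q$ below by a constant, subject to two restrictions: $q\le2$ and $n\gtrsim d_0^2\log p$. Losses with $q>2$ matter because they measure whether the error is concentrated on a few risk factors.

More is known in linear regression. For $q\le2$, a sample size nearly linear in $d_0$ suffices with bounded covariates (Rudelson and Zhou, 2013; Brugiapaglia et al., 2021). For $q=\infty$, the debiased Lasso has error $\sqrt{\log p/n}+d_0\log p/n$ (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). The second term is unavoidable when the design distribution is unknown (Ren et al., 2015; Cai and Guo, 2017). Interpolating between $q=2$ and $q=\infty$ gives
$$d_0^{1/q}\sqrt{\log p/n}+(d_0\log p/n)^{1-1/q},\tag{1.2}$$
which reaches the oracle rate for $q>2$ only if $n\gtrsim d_0^2\log p$. We know of no better bound under eigenvalue conditions alone, even in the linear model. Hazard regression is harder, because the Hessian depends on the failure times. The debiasing methods of Fang et al. (2017) and Yu et al. (2021) for the Cox model assume a sparse inverse information matrix.

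In this paper we determine the optimal rate for every $q$. It is
$$d_0^{1/q}\sqrt{\log p/n}+d_0\log p/n,\tag{1.3}$$
and it is attained by minimizing the weighted Lasso criterion over a data-dependent polyhedron. The gain is polynomial. For example, take $q=4$ and $d_0=n^{2/3}$, and ignore logarithms. The $\ell_2$ bound gives $n^{-1/6}$, (1.2) gives $n^{-1/4}$, and (1.3) gives $n^{-1/3}$.

The method draws on several earlier ideas. Constraining many linear estimates at once is the principle of the polyhedral estimate of Juditsky and Nemirovski (2020). Our directions are related to those of Javanmard and Montanari (2014). They are corrected on successive batches, as in the golfing scheme (Gross, 2011; Candès and Plan, 2011), which makes them predictable, as in online debiasing (Deshpande et al., 2023). The lower bound adapts the hidden-confounding argument of Cai and Guo (2017). The exponent $2-2/q$ is also the one suggested, for noiseless recovery of approximately sparse vectors, by the Gelfand widths of the $\ell_1$ ball (see Vybíral, 2008).

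Section 2 introduces the model and the estimator. Section 3 gives the oracle inequalities. Section 4 treats lower bounds and variable selection. Section 5 lists the remaining gaps, and the Appendix contains the proofs.

## 2. AH model with a constrained weighted ℓ₁ penalty

Let $(N_i,Y_i,Z_i)$, $1\le i\le n$, be i.i.d. processes on $[0,\tau]$. The counting process satisfies $N_i(\tau)\le1$. The at-risk indicator $Y_i\in\{0,1\}$ and the covariate $Z_i\in\mathbb R^p$ are predictable. The intensity of $N_i$ is $Y_i\alpha_i$, where
$$\alpha_i(t)=\lambda_0(t)+\beta_0'Z_i(t).$$
Put $dM_i=dN_i-Y_i\alpha_i\,dt$. Let $S\supseteq\{j:\beta_{0j}\ne0\}$ and $d_0=|S|\ge1$. All time integrals are over $[0,\tau]$.

For a set $I$ of subjects, let $\bar Z_I(t)$ be the mean covariate of its members at risk, or zero if there are none. Define
$$a_I=\frac1{|I|}\sum_{i\in I}\int(Z_i-\bar Z_I)\,dN_i,\qquad A_I=\frac1{|I|}\sum_{i\in I}\int Y_i(Z_i-\bar Z_I)^{\otimes2}dt,$$
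and define $B_I$ like $A_I$, with $dN_i$ in place of $Y_i\,dt$. The pseudoscore $U_I(\beta)=a_I-A_I\beta$ satisfies
$$U_I(\beta_0)=\frac1{|I|}\sum_{i\in I}\int(Z_i-\bar Z_I)\,dM_i.$$
We omit $I$ for the full sample. Write $\mu(t)=E\{Z(t)\mid Y(t)=1\}$, taken to be zero if $EY(t)=0$, and
$$\Sigma=E\int Y(Z-\mu)^{\otimes2}dt,\qquad\|v\|^2=v'\Sigma v.$$

We use the following conditions.

**(C1)** $|Z_i(t)-Z_j(t)|_\infty\le K$ for all $i,j,t$.

**(C2)** $\Lambda_{\min}(\Sigma)\ge\rho>0$.

**(C3)** $Y_i(t)\alpha_i(t)\le\bar\alpha$ for all $i,t$.

Conditions (C1) and (C2) follow from the boundedness and eigenvalue conditions of Zhang et al. (2017). Condition (C3) is needed only for $q>2$, where Proposition 1 shows that it cannot be dropped.

The next condition is optional and serves only to remove a logarithm. Let $X=\sqrt\tau\,Y(t)\{Z(t)-\mu(t)\}$, evaluated at an independent time $t$ uniform on $[0,\tau]$. Thus $EX^{\otimes2}=\Sigma$.

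**(C4)** $E\exp\{(v'X)^2/K_1^2\}\le2$ whenever $\|v\|=1$.

Let $\hat W=\mathrm{diag}(\hat w)$ contain nonnegative, possibly estimated, weights. For fixed $\bar w,\underline w>0$, put
$$\Omega_0=\Big\{\max_{j\in S}\hat w_j\le\bar w,\ \min_{j\notin S}\hat w_j\ge\underline w\Big\}.$$
The positive constants $c,C,C_0,C_1,\dots$ depend only on $K,\tau,\rho,\bar\alpha,\bar w,\underline w$, and on $K_1$ when (C4) is assumed. Unnumbered constants may change from line to line. For $0<\epsilon<1$, let
$$\ell=\log(ep/\epsilon),\qquad\nu=\sqrt{\ell/n},\qquad
(\gamma,\chi)=\begin{cases}(C_1\nu\log(1/\nu),\ \log(2d_0))&\text{in general},\\(C_1\nu,\ 1)&\text{under (C4)}.\end{cases}$$

We now construct the constraints. Let $R=\lceil\log_4(1/\nu)\rceil$. Fix disjoint batches $I_0,\dots,I_R$ of sizes $n_k=\lfloor n2^{-k-1}\rfloor$, and abbreviate the subscript $I_k$ to $k$. Given a Euclidean unit vector $u$, set $u_0=u$ and, for $k=1,\dots,R$,
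$$h_k=\arg\min_h\Big\{\tfrac12h'A_0h-u_{k-1}'h+2^{2-k}\rho^{-1/2}\gamma|h|_1\Big\},\qquad u_k=(A_0-A_k)h_k.\tag{2.1}$$
We take the minimizer of least Euclidean norm, or zero if no minimizer exists. The vector $h_k$ depends only on the batches $I_0,\dots,I_{k-1}$. Define the affine function
$$G_u(\beta)=\sum_{k=1}^Rh_k'U_k(\beta).$$

For each set $T$ of $m$ coordinates, fix a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^m$ points. Let $\mathcal N_m$ be the union of these nets, so that $|\mathcal N_m|\le(5p)^m$. For an integer $1\le\bar m\le p$, let
$$\mathcal P=\{\beta:|G_u(\beta)|\le C_2\sqrt m\,\nu\text{ for all }u\in\mathcal N_m,\ 1\le m\le\bar m\}.$$
The constrained weighted Lasso is
$$\hat\beta\in\arg\min_{\beta\in\mathcal P}Q(\beta),\qquad Q(\beta)=\tfrac12\beta'A\beta-a'\beta+\lambda|\hat W\beta|_1.\tag{2.2}$$
This is a convex program. Replacing $\mathcal P$ by $\mathbb R^p$ gives the estimator of Zhang et al. (2017).

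## 3. Non-asymptotic oracle inequalities

We first compare the sample matrices with $\Sigma$ in the norm $\|v\|_\theta=\max(\|v\|,\theta|v|_1)$.

**Lemma 1.** *Assume (C1) and (C2). Let $I$ be a fixed set of $m$ subjects, $x\ge\log(ep)$ and $0<\theta\le1/2$. Suppose that $m\theta^2\ge Cx\log^2(1/\theta)$, or that (C4) holds and $m\theta^2\ge Cx$. Then, with probability at least $1-e^{-x}$,*
$$|v'(A_I-\Sigma)v|\le\|v\|_\theta^2/100\quad\text{for all }v,\tag{3.1}$$
*and, if (C3) also holds,*
$$v'B_Iv\le C\|v\|_\theta^2\quad\text{for all }v.\tag{3.2}$$

Let $\mathcal E$ be the event that (3.1) and (3.2) hold for every batch $I_k$, with $\theta=\gamma_k:=2^k\gamma$. On this one event the recursion succeeds in all directions.

**Lemma 2.** *Assume (C1)–(C3), $C_1\ge1$ and $\nu\le c$. On $\mathcal E$, every unit vector $u$ satisfies*
$$\Big|u-\sum_{k=1}^RA_kh_k\Big|_\infty\le C\gamma,\qquad\sum_{k=1}^R\frac{h_k'(\bar\alpha A_k+B_k)h_k}{n_k}\le\frac Cn.$$

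The next theorem describes the shape of $\mathcal P$. It uses no sparsity assumption.

**Theorem 1.** *Assume (C1)–(C3). The constants $C_1,C_2$ can be chosen so that, if $\nu\le c$, the following holds with probability at least $1-\epsilon/2$. The set $\mathcal P$ contains $\beta_0$, and for all $\beta\in\mathcal P$ and all sets $T$ with $|T|\le\bar m$,*
$$|(\beta-\beta_0)_T|_2\le C\big(\sqrt{|T|}\,\nu+\gamma|\beta-\beta_0|_1\big).\tag{3.3}$$

The last term of (3.3) does not grow with $|T|$. Combining coordinatewise bounds would multiply it by $\sqrt{|T|}$. This accounts for the difference between (1.2) and (1.3).

Our main result follows. Write $D(\hat\beta,\beta_0)=(\hat\beta-\beta_0)'A(\hat\beta-\beta_0)$ for the Bregman divergence.

**Theorem 2.** *Assume (C1)–(C3), and take $C_1,C_2$ as in Theorem 1. Let $\lambda=6K\nu/\underline w$, and suppose that*
$$n\ge C_0\chi^2d_0\log(ep/\epsilon).\tag{3.4}$$
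*Then the following statements hold on $\Omega_0$, outside an event of probability at most $\epsilon$.*

*(i) For every $\bar m\ge1$, problem (2.2) has a solution. Every solution satisfies $D(\hat\beta,\beta_0)\le Cd_0\nu^2$ and*
$$|\hat\beta-\beta_0|_q\le C\big(d_0^{1/q}\nu+\chi d_0\nu^2\big)\tag{3.5}$$
*for $1\le q\le2$ and for $q=\infty$.*

*(ii) If $\bar m\ge d_0^2\gamma^2$, and in particular if $\bar m=p$, then (3.5) holds for all $1\le q\le\infty$, with $C$ independent of $q$. Moreover,*
$$\#\{j:|\hat\beta_j-\beta_{0j}|>C_3\nu\}<d_0^2\gamma^2.\tag{3.6}$$

**Remark 1.** For $q\le2$ the first term of (3.5) dominates. The bounds for these $q$ and for $D$ also hold for the unconstrained weighted Lasso, without (C3). Thus the sample size $d_0^2\log p$ of Zhang et al. (2017) falls to $d_0\log^2(2d_0)\log p$ for their estimator under their conditions. This part follows fairly directly from Brugiapaglia et al. (2021). The main new content of Theorem 2 is the range $q>2$.

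**Remark 2.** With $\bar m=p$, the estimator uses neither $d_0$ nor $q$, but it has exponentially many constraints. With $\bar m=1$, it requires $O(p\log n)$ Lasso problems and one quadratic program with $O(p)$ constraints. This version already covers $q\le2$ and $q=\infty$, and it covers every $q$ when $d_0\gamma\le1$.

## 4. Minimax optimality and selection consistency

Let $\mathcal M(d_0)$ be the class of models that satisfy (C1)–(C4) and have at most $d_0$ nonzero coefficients. The constants in these conditions are fixed at numerical values that accommodate the construction in the next proof.

**Theorem 3.** *Let $\kappa>0$, $d_0\ge2$, $p\ge d_0^{2+\kappa}$ and $n\ge d_0\log p$. There is $c_\kappa>0$, depending only on $\kappa$, such that for every estimator $\tilde\beta$ and every $1\le q\le\infty$,*
$$\sup_{P\in\mathcal M(d_0)}P\Big\{|\tilde\beta-\beta_0|_q\ge c_\kappa\Big(d_0^{1/q}\sqrt{\frac{\log p}n}+\frac{d_0\log p}n\Big)\Big\}\ge\frac25.$$

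**Corollary 1.** *Let $d_0\ge2$, $p\ge d_0^{2+\kappa}$ and $n\ge Cd_0\log p$. At confidence level $0.9$, the minimax $\ell_q$ error over $\mathcal M(d_0)$ has order (1.3), uniformly in $q$. For $q\ge2$, it has order $d_0^{1/q}\sqrt{\log p/n}$ if and only if*
$$n\gtrsim d_0^{2-2/q}\log p.$$

A sample size of order $d_0^2\log p$ is therefore necessary only at $q=\infty$. The next result shows that neither the constraints nor (C3) can be omitted from Theorem 2.

**Proposition 1.** *(i) Let $p>d_0\ge C$ and $d_0^2\nu\le c$. There is a model satisfying (C1)–(C4) with numerical constants in which the ordinary Lasso, with $\hat W=I$ and $\lambda=6K\nu$, has $\ell_\infty$ error at least $\sqrt{d_0}\,\nu/2$ with probability at least $1-2\epsilon$.*

*(ii) Let $d_0\ge3$ be odd. For every estimator, there is a $d_0$-sparse model satisfying (C1) and (C2) with numerical constants in which its $\ell_\infty$ error is at least $c\sqrt{d_0/n}$ with probability at least $2/5$.*

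We next turn to selection. Let $\hat S=\{j:|\hat\beta_j|>C_3\nu\}$. Call $j$ a *mistake* if $j\in\hat S$ and $\mathrm{sgn}(\hat\beta_j)\ne\mathrm{sgn}(\beta_{0j})$, or if $j\notin\hat S$ and $|\beta_{0j}|>2C_3\nu$. In particular, every false positive is a mistake.

**Corollary 2.** *On the event of Theorem 2(ii), there are fewer than $d_0^2\gamma^2$ mistakes, and hence none if $d_0\gamma\le1$. In that case, if all nonzero coefficients exceed $2C_3\nu$ in absolute value, thresholding $\hat\beta$ at $C_3\nu$ recovers $\mathrm{sgn}(\beta_0)$.*

No irrepresentable condition is involved, and the bound on the number of mistakes allows arbitrarily weak nonzero coefficients.

## 5. Concluding remarks

Adding linear constraints to the weighted Lasso makes it minimax rate optimal in every $\ell_q$ norm over $\mathcal M(d_0)$, in the range of Corollary 1. For $q>2$ the rate changes form at $n\asymp d_0^{2-2/q}\log p$.

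Three questions remain. First, without (C4) the second terms of our upper and lower bounds differ by the factor $\log(2d_0)$, and the lower bound does not cover $p\lesssim d_0^2$. Second, for $2<q<\infty$ and $d_0\gamma\to\infty$, we do not know whether (1.3) is attainable in polynomial time. Third, the tuning constants depend on the bounds in the conditions, and a data-driven choice is not studied here.

## 6. Appendix

We use three published results.

**(F1)** For bounded predictable $f_i$,
$$E\exp\Big\{\sum_i\int f_i\,dN_i-\sum_i\int(e^{f_i}-1)Y_i\alpha_i\,dt\Big\}\le1.$$
Indeed, the corresponding process is a nonnegative local martingale (Andersen et al., 1993, Chapter II).

**(F2)** (Brugiapaglia et al., 2021, Theorem 1.1.) Let $X_1,\dots,X_m$ be i.i.d. with $|X_i|_\infty\le K'$, and let $\mathcal T\subseteq\{v:|v|_1\le\sqrt s\}$. Suppose that $0<\delta<c$ and $m\ge CK'^2\delta^{-2}s\log(ep)\log^2(sK'^2/\delta)$. Then, with probability at least $1-2\exp\{-\delta^2m/(sK'^2)\}$,
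$$\sup_{v\in\mathcal T}\Big|\frac1m\sum_i(v'X_i)^2-E(v'X_1)^2\Big|\le C\delta\Big\{1+\sup_{v\in\mathcal T}E(v'X_1)^2\Big\}.$$

**(F3)** (Liaw et al., 2017.) Let $X_1,\dots,X_m$ be i.i.d. with $EX_1^{\otimes2}=I$ and sub-Gaussian norm at most $K'$. Let $\mathcal T$ be bounded and symmetric, and let $g$ be a standard Gaussian vector. For $y\ge0$, with probability at least $1-2e^{-y^2}$,
$$\sup_{v\in\mathcal T}\Big|\Big\{\sum_i(v'X_i)^2\Big\}^{1/2}-\sqrt m\,|v|_2\Big|\le CK'^2\Big(E\sup_{v\in\mathcal T}g'v+y\sup_{v\in\mathcal T}|v|_2\Big).$$

The constants in (F2) and (F3) are absolute.

**Proof of Lemma 1.** By homogeneity, it suffices to consider $\mathcal T=\{v:\|v\|_\theta\le1\}$. Give each subject an independent uniform time, and form $X_i$ as in Section 2. Put
$$\Delta=\sup_{v\in\mathcal T}\Big|\frac1m\sum_{i\in I}(v'X_i)^2-\|v\|^2\Big|.$$
By (C1), $\Delta\le C\theta^{-2}$.

In the general case, (F2) with $s=\lceil\theta^{-2}\rceil$ and a small constant $\delta$ gives $P(\Delta>1/400)\le2e^{-cm\theta^2}$. Under (C4), apply (F3) to $\Sigma^{-1/2}X_i$ and $\Sigma^{1/2}\mathcal T$. This set has radius at most one and Gaussian width at most $C\theta^{-1}\sqrt{\log(ep)}$, so $P(\Delta>1/400)\le2e^{-cm}$. In both cases the condition on $m$ absorbs the factor $\theta^{-2}$, and
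$$E(\Delta-1/400)_+\le Ce^{-cm\theta^2}.$$

Given the data, the expectation of $m^{-1}\sum_iX_i^{\otimes2}$ is
$$\bar\Sigma=\frac1m\sum_{i\in I}\int Y_i(Z_i-\mu)^{\otimes2}dt.$$
The inequalities of Jensen and Markov therefore yield
$$P\Big\{\sup_{v\in\mathcal T}|v'(\bar\Sigma-\Sigma)v|>1/200\Big\}\le Ce^{-cm\theta^2}.\tag{6.1}$$

Next, $\bar\Sigma-A_I=m^{-1}\sum_i\int Y_i(\bar Z_I-\mu)^{\otimes2}dt$ is nonnegative definite. Its diagonal entries are $V_j/m$, where
$$V_j=\int W_j^2(t)\,dt,\qquad W_j=\Big(\sum_{i\in I}Y_i\Big)^{1/2}(\bar Z_{I,j}-\mu_j).$$
Fix $t$ and condition on $\{Y_i(t):i\in I\}$. The covariates of the subjects at risk are then independent with mean $\mu(t)$. Hoeffding's lemma gives $E\exp\{W_j^2(t)/(4K^2)\}\le\sqrt2$. By Jensen's inequality in $t$, $E\exp\{V_j/(4K^2\tau)\}\le\sqrt2$. Hence
$$P\big(\max_jV_j>Cx\big)\le e^{-x}/4.\tag{6.2}$$
Outside this event, $0\le v'(\bar\Sigma-A_I)v\le Cx/(m\theta^2)\le1/200$ on $\mathcal T$. Together with (6.1), this proves (3.1).

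For (3.2), let $X_i^*=\int(Z_i-\mu)\,dN_i$. Since $N_i(\tau)\le1$, condition (C3) gives
$$E\phi(v'X_i^*)\le\bar\alpha\tau E\phi(v'X_i/\sqrt\tau)$$
for every measurable $\phi\ge0$ with $\phi(0)=0$. Let $\varepsilon_i$ be independent random signs. The vectors $X_i+\varepsilon_iX_i^*$ have bounded coordinates, and their second moment matrix lies between $\Sigma$ and $(1+\bar\alpha)\Sigma$. Under (C4), their standardized versions have bounded sub-Gaussian norm. The argument for (6.1) thus applies to them. Averaging over the uniform times and the signs, it shows that
$$\sup_{v\in\mathcal T}\frac1m\sum_i\int\{v'(Z_i-\mu)\}^2dN_i\le C$$
outside an event of probability at most $Ce^{-cm\theta^2}$.

Finally, let $V_j^*=\sum_i\int(\bar Z_{I,j}-\mu_j)^2dN_i$. Apply (F1) with $f_i=Y_i(\bar Z_{I,j}-\mu_j)^2/K^2\in[0,1]$, using $e^f-1\le2f$. This gives $E\exp\{(V_j^*-2\bar\alpha V_j)/K^2\}\le1$. In view of (6.2), $\max_jV_j^*\le Cx$ outside a further event of probability $e^{-x}/4$. Therefore
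$$v'B_Iv\le C+2|v|_1^2\max_jV_j^*/m\le C\quad\text{on }\mathcal T.$$
The four exceptional probabilities sum to at most $e^{-x}$ when the constant in the condition on $m$ is large. □

**Proof of Lemma 2.** Write $\|\cdot\|_{(k)}=\|\cdot\|_{\gamma_k}$ and $r_k=\rho^{-1/2}4^{-k}$. We prove by induction that
$$|u_k'v|\le r_k\|v\|_{(k)}\quad\text{for all }v.\tag{6.3}$$
For $k=0$ this follows from (C2).

Suppose that (6.3) holds for $k-1$. The penalty level in (2.1) equals $2r_{k-1}\gamma_{k-1}$. Take $h\ne0$ and put $z=\|h\|_{(k-1)}$. If $z=\gamma_{k-1}|h|_1$, the objective in (2.1) is at least $r_{k-1}z>0$. Otherwise $z=\|h\|$, and (3.1) for $I_0$ shows that the objective is at least $0.495z^2-r_{k-1}z$.

The objective is thus positive whenever $z>3r_{k-1}$, and it vanishes at zero. So a minimizer exists, and
$$\|h_k\|_{(k)}\le2\|h_k\|_{(k-1)}\le6r_{k-1}.\tag{6.4}$$
By (3.1) for $I_0$ and $I_k$, we have $|v'(A_0-A_k)v|\le0.02\|v\|_{(k)}^2$ for all $v$. Polarization gives
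$$|u_k'v|=|v'(A_0-A_k)h_k|\le0.04\|v\|_{(k)}\|h_k\|_{(k)}\le0.24\,r_{k-1}\|v\|_{(k)}.$$
This completes the induction.

The KKT conditions for (2.1) state that $u_{k-1}=A_0h_k+z_k$, where $|z_k|_\infty\le2^{2-k}\rho^{-1/2}\gamma$. Equivalently, $u_{k-1}-u_k=A_kh_k+z_k$. Summing over $k$,
$$u-\sum_kA_kh_k=u_R+\sum_kz_k.$$
Apply (6.3) to the coordinate vectors. Since $4^{-R}\le\nu\le\gamma$,
$$|u_R|_\infty\le r_R\max(K\sqrt\tau,2^R\gamma)\le C\gamma.$$
This proves the first assertion.

For small $\nu$ we have $2^{R+1}\le4\nu^{-1/2}\le\nu^{-2}\le n$, so $n_k\ge n2^{-k-2}$. By (3.1), (3.2) and (6.4), the $k$th term in the second assertion is at most $C8^{-k}/n$. Summing these terms completes the proof. □

**Proof of Theorem 1.** We have $n_k\gamma_k^2\ge2^{k-2}n\gamma^2$. For any fixed $C_1\ge1$ and small enough $\nu$, we also have $\nu\le\gamma_k\le2\nu^{-1/2}\gamma\le1/2$. If $C_1$ is large, Lemma 1 therefore applies to $I_k$ with $\theta=\gamma_k$ and $x=(k+3)\ell$. Summing over $k$ gives $P(\mathcal E^c)\le\epsilon/4$.

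Fix $u$ and $y\in\mathbb R$. Given the batches preceding $I_k$, the processes
$$H_i=y\,Y_i\,h_k'(Z_i-\bar Z_{I_k})/n_k,\qquad i\in I_k,$$
are bounded and predictable. Apply (F1) conditionally, with $f_i=H_i-H_i^2/2$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$; it underlies the self-normalized bounds of Bercu and Touati (2008). It yields
$$E\Big[\exp\Big\{y\,h_k'U_k(\beta_0)-\frac{y^2}{2n_k}h_k'(\bar\alpha A_k+B_k)h_k\Big\}\ \Big|\ \text{batches }0,\dots,k-1\Big]\le1.$$
The product of these exponentials over $k$ has expectation at most one. Using the second bound of Lemma 2 and optimizing over $y$, we obtain
$$P\{|G_u(\beta_0)|>z,\ \mathcal E\}\le2e^{-cnz^2},\qquad z>0.$$
Consequently, for large $C_2$,
$$P(\beta_0\notin\mathcal P,\ \mathcal E)\le\sum_{m\ge1}2(5p)^me^{-cC_2^2m\ell}\le\epsilon/4.$$

Suppose that $\mathcal E$ occurs and $\beta_0\in\mathcal P$. Let $\beta\in\mathcal P$ and $b=\beta-\beta_0$. Then $G_u(\beta_0)-G_u(\beta)=\sum_kh_k'A_kb$. The first bound of Lemma 2 gives
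$$|u'b|\le2C_2\sqrt m\,\nu+C\gamma|b|_1,\qquad u\in\mathcal N_m,\ m\le\bar m.$$
Since $|b_T|_2$ is at most twice the maximum of $|u'b|$ over the net for $T$, (3.3) follows. □

**Proof of Theorem 2.** By taking $C_0$ large in (3.4), we can make $\nu$ and $d_0\gamma^2$ smaller than any given constant. In the general case this uses the monotonicity of $\nu\log(1/\nu)$ on $(0,1/e)$. We also have
$$d_0\gamma\nu\le C(\nu+\chi d_0\nu^2).\tag{6.5}$$
Under (C4) this is immediate. In general, either $1/\nu\le(2d_0)^2$, so that $\log(1/\nu)\le2\chi$, or else $d_0\nu\log(1/\nu)\le\sqrt\nu\log(1/\nu)\le1$.

We first bound the score. Let $H_i=Y_i(Z_{ij}-\bar Z_j)$ and $|y|\le1/(2K)$. Apply (F1) with
$$f_i=\log(1+yH_i)\ge yH_i-y^2H_i^2.$$
Since $\sum_i\int H_i^2dN_i\le nK^2$, we obtain $E\exp\{ny[U(\beta_0)]_j\}\le\exp(ny^2K^2)$. Taking $y=\pm3\nu/(2K)$ gives
$$P\{|U(\beta_0)|_\infty>3K\nu\}\le2pe^{-9\ell/4}\le\epsilon/4.$$
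By Lemma 1 with $x=3\ell$, inequality (3.1) holds for the full sample with $\theta=\gamma$, outside an event of probability $\epsilon/4$. We now work on these two good events, the event of Theorem 1, and $\Omega_0$.

(i) Let $b$ satisfy $Q(\beta_0+b)\le Q(\beta_0)$. Since $|U(\beta_0)|_\infty\le\lambda\underline w/2$,
$$\tfrac12b'Ab+\tfrac12\lambda\underline w|b_{S^c}|_1\le\lambda(\bar w+\underline w/2)|b_S|_1.\tag{6.6}$$
Thus $|b|_1\le C|b_S|_1\le C\sqrt{d_0}\|b\|$. As $d_0\gamma^2$ is small, $\|b\|_\gamma=\|b\|$, and so $b'Ab\ge0.99\|b\|^2$. Substitution in (6.6) gives
$$b'Ab\le Cd_0\nu^2,\qquad|b|_2\le C\sqrt{d_0}\,\nu,\qquad|b|_1\le Cd_0\nu.\tag{6.7}$$
This step uses neither $\mathcal P$ nor (C3), which justifies Remark 1.

The set $\{\beta\in\mathcal P:Q(\beta)\le Q(\beta_0)\}$ is therefore nonempty and compact. So $\hat\beta$ exists, and $b=\hat\beta-\beta_0$ satisfies (6.7). Hölder's inequality gives (3.5) for $q\le2$. By Theorem 1 and (6.7), there is a constant $C_3$ such that
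$$|b_T|_2\le\tfrac12C_3\nu\big(\sqrt{|T|}+d_0\gamma\big),\qquad|T|\le\bar m.\tag{6.8}$$
Taking $|T|=1$ and using (6.5) proves the case $q=\infty$.

(ii) The choice $\bar m=p$ is allowed because $d_0^2\gamma^2\le d_0\le p$. Let $T_0=\{j:|b_j|>C_3\nu\}$. If $T\subseteq T_0$ and $1\le|T|\le\bar m$, then (6.8) gives $2\sqrt{|T|}<\sqrt{|T|}+d_0\gamma$. Hence $|T|<d_0^2\gamma^2\le\bar m$.

So $T_0$ has no subset of size $\bar m$, and we may take $T=T_0$. This proves (3.6), and (6.8) then gives $|b_{T_0}|_2\le C_3d_0\gamma\nu$. For $q\ge2$,
$$|b|_q\le|b_{T_0}|_2+(C_3\nu)^{1-1/q}|b|_1^{1/q}\le C\big(d_0\gamma\nu+d_0^{1/q}\nu\big).$$
An application of (6.5) completes the proof. □

**Proof of Theorem 3.** Put $k=d_0-1$, $\eta^2=c_0\log p/n$ and $\sigma^2=k\eta^2\le c_0$, where $c_0$ is small. Take $\tau=1$, $Y(t)=1(\tilde T\ge t)$ and $N(t)=1(\tilde T\le t)$ for a failure time $\tilde T$.

*The models.* Under $P_0$, let $\zeta_1,\dots,\zeta_p$ be independent random signs, and let $\tilde T$ be an independent standard exponential variable.

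For $J\subseteq\{2,\dots,p\}$ with $|J|=k$, put
$$V=\eta\sum_{j\in J}\zeta_j,\qquad\pi=P_0(|V|\le1/2)\ge1-4\sigma^2.$$
Under $P_J$, let $\zeta$ have density $\pi^{-1}(1+\zeta_1V)1(|V|\le1/2)$ with respect to its law under $P_0$. By symmetry, $\zeta_1$ is still a uniform sign. Define
$$\psi(t,\zeta_1)=E_J(e^{-tV}\mid\zeta_1),\qquad g(t,\zeta_1)=-\partial_t\log\psi(t,\zeta_1),$$
and give $\tilde T$ the hazard $1+V-g(t,\zeta_1)$. This lies in $[0,2]$ because $|V|,|g|\le1/2$. We have
$$P_J(\tilde T\ge t\mid\zeta)=e^{-t-tV}/\psi(t,\zeta_1).\tag{6.9}$$
Hence $(\zeta_1,\tilde T)$ has exactly the same law under $P_J$ as under $P_0$.

Write $g(t,\zeta_1)=g_0(t)+g_1(t)\zeta_1$. Take the $P_0$-law of $V$ given $|V|\le1/2$, tilt it by $e^{-tV}$, and let $m_1,m_2$ be its first two moments. Then $g(t,\pm1)=(m_1\pm m_2)/(1\pm m_1)$, so
$$g_1(t)=\frac{m_2-m_1^2}{1-m_1^2}.$$
Since $E_0V^4\le3\sigma^4$, the variance before tilting lies in $[\sigma^2/2,\sigma^2]$. The tilting density lies in $[1/e,e]$. Therefore $1/6\le g_1(t)/\sigma^2\le4$ on $[0,1]$.

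The function $g_1$ does not depend on $J$. In all the models, including $P_0$, set
$$Z_1(t)=\sigma^{-2}g_1(t)\zeta_1,\qquad Z_j(t)=\zeta_j\quad(j\ge2).$$
Then $P_0$ is an AH model with coefficient zero. Each $P_J$ is an AH model with baseline $1-g_0$ and coefficient $\beta^J$, where
$$\beta_1^J=-k\eta^2,\qquad\beta_j^J=\eta\,1(j\in J)\quad(j\ge2).$$

*The conditions.* Conditions (C1) and (C3) hold with $K=8$ and $\bar\alpha=2$. By (6.9), the measure $P_J(\zeta\in\cdot\,,Y(t)=1)$ has density between $c\,1(|V|\le1/2)$ and $C$ with respect to the uniform law.

Every affine function $f$ of $\zeta$ satisfies $E_0f^4\le3(E_0f^2)^2$. By the Cauchy–Schwarz inequality,
$$E_0\{f^21(|V|\le1/2)\}\ge(1-2\sqrt3\sigma)E_0f^2.$$
Taking $f=v'\{Z(t)-\mu(t)\}$ gives (C2). The upper bound on the density gives $|v'\mu(t)|\le C|v|_2$. Together with (C2) and the sub-Gaussianity of sums of random signs, it also gives (C4). Both conditions clearly hold under $P_0$.

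*The likelihood ratio.* Let $t=\min(\tilde T,1)$ and $\delta=N(1)$. The likelihood ratio for one subject is
$$\mathcal L_J=\frac{(1+\zeta_1V)1(|V|\le1/2)}{\pi}\cdot\frac{e^{-tV}}{\psi(t,\zeta_1)}\cdot\{1+V-g(t,\zeta_1)\}^\delta.$$
Since $E_J(|V|\mid\zeta_1)\le C\sigma$, we have $|g|+|\psi-1|\le C\sigma$. It follows that $|\mathcal L_J-1|\le C(|V|+\sigma)$, including on the set $|V|>1/2$. Thus $E_0(\mathcal L_J-1)^2\le Ck\eta^2$.

Let $O=(\zeta_1,t,\delta)$. By symmetry, the expansion of $\mathcal L_J$ in products of signs has the form
$$\mathcal L_J=\sum_{F\subseteq J}l_{|F|}(O)\prod_{j\in F}\zeta_j,$$
with coefficients that do not depend on $J$. Moreover $l_0=1$, because $O$ has the same law in all the models. If $|J\cap J'|=i$, the inequality $\binom ir\le\frac ik\binom kr$ for $r\ge1$ gives
$$E_0\mathcal L_J\mathcal L_{J'}=1+\sum_{r\ge1}\binom irE_0l_r^2\le1+\frac ikE_0(\mathcal L_J-1)^2\le e^{Ci\eta^2}.$$

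*The testing bound.* Let $\bar P$ be the uniform mixture of the product laws $P_J^n$. For independent uniform $J,J'$, the overlap is hypergeometric. Its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Hence
$$E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2\le Ee^{Cn\eta^2|J\cap J'|}\le\exp\Big\{\frac{k^2}{p-1}\big(p^{Cc_0}-1\big)\Big\}.$$
Put $\omega=\kappa/(2+\kappa)$. Then $k^2/(p-1)\le2p^{-\omega}$. If $Cc_0\le\omega$, concavity gives $p^{Cc_0}-1\le(Cc_0/\omega)p^\omega$. The second moment is therefore at most $e^{2Cc_0/\omega}$. For small $c_0$, the total variation distance between $\bar P$ and $P_0^n$ is at most $1/5$.

The norm $\Delta_q=|\beta^J|_q$ does not depend on $J$, and $\Delta_q\ge\max(k^{1/q}\eta,k\eta^2)$. Consider the test that rejects $P_0^n$ in favor of $\bar P$ when $|\tilde\beta|_q\ge\Delta_q/2$. Its two error probabilities sum to at least $4/5$. Either error implies an estimation error of at least $\Delta_q/2$. Since $k\ge d_0/2$, the theorem follows. □

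**Proof of Proposition 1.** In both parts, $\tau=1$ and subjects remain at risk until failure.

(i) Let $S=\{2,\dots,d_0+1\}$, and let the $\zeta_j$ be independent random signs. Set $Z_j=\zeta_j+\zeta_1/\sqrt{d_0}$ for $j\in S$, and $Z_j=\zeta_j$ otherwise. Take $\lambda_0=1$ and $\beta_{0j}=\nu1(j\in S)$. Here $K=4$, so $\lambda=24\nu$.

The matrix $\Gamma=\mathrm{Cov}(Z)$ has eigenvalues in $[1/3,3]$, and $P\{Y(t)=1\mid Z\}=e^{-t}\{1+O(d_0\nu)\}$. So (C1)–(C4) hold, and $\Sigma=(1-e^{-1})\Gamma+O(d_0\nu)$ entrywise.

Let $b$ be the error of the Lasso. With probability at least $1-2\epsilon$,
$$|U(\beta_0)|_\infty\le\lambda/2,\qquad|b|_1\le Cd_0\nu,\qquad\max_{j,l}|A_{jl}-\Sigma_{jl}|\le C\nu.$$
The first two bounds come from the proof of Theorem 2. The third follows from (6.2) and Hoeffding's inequality for $\bar\Sigma$. Consequently,
$$|Ab-(1-e^{-1})\Gamma b|_\infty\le Cd_0^2\nu^2\le\lambda/4.$$

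Put $y=b_1+d_0^{-1/2}\sum_{j\in S}b_j$. Then $(\Gamma b)_1=y$, and $(\Gamma b)_j=b_j+y/\sqrt{d_0}$ for $j\in S$. The KKT conditions give $|Ab|_\infty\le3\lambda/2$, so $|y|\le C\nu$.

Let $j\in S$. If the $j$th estimate is positive, then $(Ab)_j\le-\lambda/2$, which gives $b_j\le-\nu$ for large $d_0$. If it is not positive, then $b_j\le-\nu$ trivially. Hence $b_1\ge\sqrt{d_0}\,\nu-C\nu\ge\sqrt{d_0}\,\nu/2$.

(ii) Let $k=d_0-1$ and $J=\{2,\dots,d_0\}$. Let $\zeta_J$ be uniform on the sign vectors with sum zero. Let $\zeta_0$ and the remaining $\zeta_j$ be independent random signs.

On $[0,1/k]$, put $Z_j=\zeta_01(j\in J)$ and $\lambda_0=k$. On $(1/k,1]$, put $Z_j=\zeta_j-k^{-1/2}\zeta_11(j\in J)$ and $\lambda_0=0$. Let $v^*$ have first coordinate $1$, coordinates $k^{-1/2}$ on $J$, and zeros elsewhere. Consider $\beta_0=\pm c\sqrt{k/n}\,v^*$.

The hazard is $k(1\pm c\zeta_0/\sqrt n)$ on the first interval and zero on the second. With $y=k^{-1/2}\sum_{j\in J}v_j$,
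$$v'\Sigma v\gtrsim y^2+(v_1-y)^2+(|v_J|_2^2-y^2)+\sum_{j>d_0}v_j^2\gtrsim|v|_2^2.$$
Thus (C1) and (C2) hold.

After rescaling time, the two models differ only through an exponential variable with rate $1\pm c\zeta_0/\sqrt n$, censored at $1$. The Kullback–Leibler divergence for the whole sample is at most $Cc^2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/5$. The first coefficients differ by $2c\sqrt{k/n}$, so the testing argument in the proof of Theorem 3 gives the result. □

**Proof of Corollaries 1 and 2.** Corollary 1 follows from Theorem 2 with $\epsilon=0.1$ and Theorem 3, on comparing the two terms of (1.3). Every mistake satisfies $|\hat\beta_j-\beta_{0j}|>C_3\nu$, so Corollary 2 follows from (3.6). □

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

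Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *The Annals of Applied Probability*, **18**, 1848-1869.

Brugiapaglia, S., Dirksen, S., Jung, H. C. and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, **53**, 231-269. arXiv:2005.06994.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, **45**, 615-646.

Candès, E. J. and Plan, Y. (2011). A probabilistic and RIPless theory of compressed sensing. *IEEE Transactions on Information Theory*, **57**, 7235-7254.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association*, **118**, 1126-1139.

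Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *Journal of the Royal Statistical Society, Series B*, **79**, 1415-1437.

Gaïffas, S. and Guilloux, A. (2012). High-dimensional additive hazards models and the Lasso. *Electronic Journal of Statistics*, **6**, 522-546.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, **57**, 1548-1566.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13-30.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the Lasso in the Cox model. *The Annals of Statistics*, **41**, 1142-1165.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, **15**, 2869-2909.

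Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimates of signals via indirect observations. *Electronic Journal of Statistics*, **14**, 458-502.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **2169**, 277-299. Springer.

Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. *Biometrika*, **81**, 61-71.

Lin, W. and Lv, J. (2013). High-dimensional sparse additive hazards regression. *Journal of the American Statistical Association*, **108**, 247-264.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, **43**, 991-1026.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, **59**, 3434-3447.

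Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, **58**, 267-288.

Vybíral, J. (2008). Widths of embeddings in function spaces. *Journal of Complexity*, **24**, 545-570.

Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *Journal of Machine Learning Research*, **11**, 3519-3540.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statistica Sinica*, **31**, 243-267.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, **76**, 217-242.

Zhang, H., Sun, L., Zhou, Y. and Huang, J. (2017). Oracle inequalities and selection consistency for weighted Lasso in high-dimensional additive hazards model. *Statistica Sinica*, **27**, 1903-1920.
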